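# A Complexity Threshold for Homogeneous Algorithms on Power Maps over Symmetric Cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yoshise [18] gave polynomial iteration bounds for a class of homogeneous algorithms for monotone complementarity problems over symmetric cones, under a scaled Lipschitz condition. We show that this condition, imposed for all scalings, forces the function to be affine on every non-polyhedral irreducible factor of the cone. We then ask how fast the algorithms are on the power maps $\psi(x)=Mx+q+x^m$, where $M$ is monotone and $m\ge1$. Over the orthant they are polynomial for each fixed $m$. Over general symmetric cones there is a threshold at $m=2$. (i) For $1\le m\le2$, the iteration bounds for linear problems remain valid on every symmetric cone. (ii) For $m>2$, the algorithms stop after $O(\epsilon^{-(m-2)/(2m+2)})$ iterations, with a constant depending on the instance. This order is attained by a fixed convex minimization problem on every non-polyhedral symmetric cone of rank at least three. For example, a convex quartic in four variables requires $\Theta(\epsilon^{-1/8})$ iterations. (iii) For solvable convex minimization problems with a $C^4$ objective, $O(\epsilon^{-1/2})$ iterations suffice, and the exponent $1/2$ cannot be lowered on the cones in (ii).

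**Key words.** Complementarity problem, symmetric cone, homogeneous algorithm, scaled Lipschitz condition, lower complexity bound.

**AMS subject classifications.** 90C22, 90C25, 90C33, 90C51, 17C20

## 1 Introduction

Many interior point algorithms for linear problems extend word by word from the nonnegative orthant to symmetric cones, and they remain polynomial [1, 15]. For nonlinear monotone complementarity problems over the orthant, Andersen and Ye [3] gave a homogeneous algorithm that is polynomial under the scaled Lipschitz condition of [19, 14]. Yoshise carried the model [17] and the algorithm [18] over to symmetric cones. This paper asks whether the nonlinear functions that are tractable over the orthant survive this extension. We answer the question for powers. The square survives, and no higher power does.

Let $(V,\circ)$ be a Euclidean Jordan algebra of rank $r$, with identity $e$, cone of squares $K$ and inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$. We write $x\preceq y$ if $y-x\in K$, and we denote the Frobenius and spectral norms by $\|\cdot\|_{\rm F}$ and $\|\cdot\|_2$. Put
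$$L(x)y=x\circ y,\qquad Q_{x,y}=L(x)L(y)+L(y)L(x)-L(x\circ y),\qquad Q_x=Q_{x,x}.$$
Each $x\in\operatorname{int}K$ defines a pair of dual norms
$$\|h\|_x=\|Q_{x^{-1/2}}h\|_{\rm F},\qquad \|h\|_x^*=\|Q_{x^{1/2}}h\|_{\rm F}.$$

We use the following facts from [8, Chapter IV]. A Jordan frame $c_1,\dots,c_r$ gives the Peirce decomposition $V=\bigoplus_{i\le j}V_{ij}$, and we write $v^{ij}$ for the components of $v$. For $i\ne j$, any nonzero element of $V_{ij}$ spans with $c_i$ and $c_j$ a copy of the algebra $\mathcal S^2$ of real symmetric $2\times2$ matrices. If $V$ is simple, then every $V_{ij}$ is nonzero. The cone is polyhedral exactly when $V_{ij}=0$ for all $i\ne j$.

For a differentiable monotone function $\psi:K\to V$, the problem is
$$\text{(SCP)}\qquad\text{find }(x,y)\in K\times K\ \text{ with }\ y=\psi(x),\quad x\circ y=0.$$
Its homogeneous model is posed in $V_{\rm H}=V\times\mathbb R$, which has rank $n=r+1$, identity $e_{\rm H}$ and cone $K_{\rm H}=K\times\mathbb R_+$. For $x_{\rm H}=(x,\tau)$ and $y_{\rm H}=(y,\kappa)$ in $\operatorname{int}K_{\rm H}$, set
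$$z=\frac x\tau,\qquad \psi_{\rm H}(x_{\rm H})=\big(\tau\psi(z),-\langle\psi(z),x\rangle\big),\qquad s_{\rm H}=y_{\rm H}-\psi_{\rm H}(x_{\rm H}),\qquad \mu=\frac{\langle x_{\rm H},y_{\rm H}\rangle}{n}.$$

The algorithms of [18] start at $(e_{\rm H},e_{\rm H})$, where $\mu=1$. We denote the initial residual by $s_{\rm H}^0$. An iteration selects a *scaling* $p\in\operatorname{int}K_{\rm H}$ such that $\tilde x=Q_px_{\rm H}$ and $\tilde y=Q_p^{-1}y_{\rm H}$ operator commute. The NT, $xy$ and $yx$ methods are the choices with $\tilde x=\tilde y$, $\tilde y=e_{\rm H}$ and $\tilde x=e_{\rm H}$, respectively. For $\gamma\in[0,1]$ and $\eta=1-\gamma$, the iteration solves
$$\tilde y\circ Q_p\Delta x_{\rm H}+\tilde x\circ Q_p^{-1}\Delta y_{\rm H}=\gamma\mu e_{\rm H}-\tilde x\circ\tilde y,\qquad \Delta y_{\rm H}-D\psi_{\rm H}(x_{\rm H})\Delta x_{\rm H}=-\eta s_{\rm H}, \tag{1}$$
and moves along the search curve (cf. [11])
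$$x_{\rm H}(\alpha)=x_{\rm H}+\alpha\Delta x_{\rm H},\qquad y_{\rm H}(\alpha)=\psi_{\rm H}(x_{\rm H}(\alpha))+(1-\alpha\eta)s_{\rm H}. \tag{2}$$

Fix $\beta\in(0,1)$. The neighborhoods $\mathcal N_{\rm F}(\beta)\subseteq\mathcal N_2(\beta)\subseteq\mathcal N_{-\infty}(\beta)$ consist of the interior pairs with
$$\Phi\big(Q_{x_{\rm H}^{1/2}}y_{\rm H}-\mu e_{\rm H}\big)\le\beta\mu, \tag{3}$$
where $\Phi$ is $\|\cdot\|_{\rm F}$, $\|\cdot\|_2$ or $-\lambda_{\min}$, respectively. The short-step algorithm uses $\mathcal N_{\rm F}(\beta)$ and $\eta=1/\sqrt n$. The semi-long-step and long-step algorithms use $\mathcal N_2(\beta)$ and $\mathcal N_{-\infty}(\beta)$, with $\eta=1/2$. Each takes the largest $\alpha\in(0,1]$ for which (2) lies in its neighborhood, and stops when $\mu\le\epsilon$. By *the homogeneous algorithms* we mean these three, with the NT, $xy$ or $yx$ scaling.

The analysis in [18] assumes that, for some $\theta\ge0$,
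$$\big\|Q_pw\circ Q_p^{-1}\big(\psi(w)-\psi(z)-D\psi(z)(w-z)\big)\big\|_{\rm F}\le\theta\,\langle w-z,D\psi(z)(w-z)\rangle \tag{4}$$
for all $z,w,p\in\operatorname{int}K$. In [18, Assumption 1.2], $p$ ranges over the scalings of an unspecified pair. Every interior $p$ is a scaling of every central pair, including the starting point, so we read the assumption as (4). It is asked in [18] whether a nonaffine Lipschitz monotone function can satisfy it.

By a *power map* we mean
$$\psi(x)=Mx+q+x^m,\qquad m\ge1, \tag{5}$$
where $M$ is linear and monotone, $q\in V$, and $x^m=\sum\lambda_i^mc_i$ for $x=\sum\lambda_ic_i$. The exponent need not be an integer. For $m>2$ put
$$\nu=\nu(m)=\frac{m-2}{2(m+1)}.$$
We prove the following.

(a) Condition (4) forces $\psi$ to be affine unless $K$ has a half-line as a factor. The question in [18] has a positive answer exactly when there is such a factor (Theorem 2.2).

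(b) For power maps with $m\le2$, the homogeneous algorithms nevertheless satisfy the bounds known for linear problems, with constants depending only on $\beta$ (Theorem 5.2).

(c) For power maps with $m>2$, they take $O(\epsilon^{-\nu})$ iterations on each instance. If $K$ is non-polyhedral and $r\ge3$, there is an instance on which they take $\Omega(\epsilon^{-\nu})$ iterations, under any step size rule that respects the neighborhood (Theorems 5.2 and 7.1). Predictor-corrector variants need $\Omega(\epsilon^{-\nu/2})$ predictor steps on that instance, however many correctors they use (Theorem 7.2).

(d) Suppose that $\psi(x)=Mx+\nabla g(x)$, with $M$ monotone and $g$ convex and $C^4$, and that the SCP is solvable. Then $O(\epsilon^{-1/2})$ iterations suffice. The exponent is optimal on the cones in (c) (Theorem 5.2 and Corollary 7.3).

The simplest instance in (c) is the optimality system of
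$$\min\Big\{\tfrac14\big(\operatorname{tr}X^4+\xi^4\big)-X_{11}+(X_{12}-\xi)^2\ :\ X\in\mathcal S^2,\ X\succeq0,\ \xi\ge0\Big\}.$$
On this problem each homogeneous algorithm takes $\Theta(\epsilon^{-1/8})$ iterations, which is exponential in the number of digits requested.

Lower bounds for interior point methods such as [16, 2] concern the dependence on the dimension for families of linear programs. Ours concerns the dependence on $\epsilon$ for one convex instance. Upper bounds polynomial in $1/\epsilon$ are known for other interior point methods on nonconvex semidefinite problems [4]. We know of no earlier sharp bound of this type for a primal-dual path-following method on convex problems.

The closest positive results use self-concordant barriers. These cover compatible monotone operators [12, Chapter 7], separable spectral functions [13], and trace functions with an operator monotone derivative [9, 6]. Among the powers in (5), operator monotonicity holds only for $m=1$. These works do not analyze the curve (2) with the neighborhoods (3). Our Lemma 4.2 uses the Daleckii–Krein calculus of divided differences [5], in the spirit of Peña and Sendov [13]. Our step size argument adapts those of [15, 18].

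Section 2 proves (a). Section 3 collects properties of the iterates and directions. Section 4 bounds the curvature of $\psi_{\rm H}$, and Section 5 derives the upper complexity bounds. Section 6 analyzes the slow instance, and Section 7 proves the lower bounds. Section 8 contains closing remarks.

## 2 Functions satisfying the scaled Lipschitz condition

The right-hand side of (4) does not depend on $p$. We first show that this fixes the direction of the Taylor remainder.

**Lemma 2.1.** *Let $V$ be simple, $w\in\operatorname{int}K$ and $d\in V$. If $Q_pw\circ Q_p^{-1}d$ is bounded over $p\in\operatorname{int}K$, then $d$ is a multiple of $w^{-1}$.*

*Proof.* Write $w=\sum w_ic_i$ and take $p=\sum t_ic_i$. For $i\neq j$, the $V_{ij}$ component of the product is
$$\frac{t_i^2w_i+t_j^2w_j}{2t_it_j}\,d^{ij}.$$
Hence $d^{ij}=0$, and $d=\sum d_ic_i$.

Fix $i\ne j$ and a copy of $\mathcal S^2$ containing $c_i$ and $c_j$. Take $p=T+\sum_{l\ne i,j}c_l$, where $T\in\mathcal S^2$ has eigenvectors $(1,\pm1)$ and eigenvalues $t$ and $1$. With $A=\operatorname{diag}(w_id_i,w_jd_j)$, the $\mathcal S^2$ part of the product is $\frac12(TAT^{-1}+T^{-1}AT)$. In the eigenbasis of $T$, its off-diagonal entry is $\frac14(t+t^{-1})(w_id_i-w_jd_j)$. Thus $w_id_i=w_jd_j$. $\square$

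**Theorem 2.2.** *Let $\psi$ be differentiable and satisfy (4). If $\pi$ is the projection onto a simple factor of $V$ of rank at least two, then $\pi\psi$ is affine. A nonaffine Lipschitz monotone function satisfying (4) exists if and only if $V$ has a factor of rank one.*

*Proof.* By Lemma 2.1,
$$\chi(w):=\pi\big(\psi(w)-\psi(e)-D\psi(e)(w-e)\big)=a(w)\,(\pi w)^{-1},$$
where $a$ is a differentiable scalar function with $a(e)=0$.

Fix $z\in\operatorname{int}K$ and $k\in V$, and let $w=z+tk$ with $t$ small. The Taylor remainders of $\chi$ and $\pi\psi$ at $z$ agree, so they are multiples of $(\pi w)^{-1}$. Hence $\chi(z)+tD\chi(z)k$ is also a multiple of $(\pi w)^{-1}$.

Put $a=a(z)$, $a'=Da(z)k$ and $\hat k=Q_{(\pi z)^{-1/2}}\pi k$. Applying $Q_{(\pi z)^{1/2}}$ shows that $(a+ta')\pi e-ta\hat k$ is a multiple of $(\pi e+t\hat k)^{-1}$. Therefore
$$(1+t\lambda)(a+ta'-ta\lambda)=a+ta'+t^2(a'\lambda-a\lambda^2)$$
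has the same value for all eigenvalues $\lambda$ of $\hat k$. If $\hat k$ has two distinct eigenvalues $\lambda,\lambda'$, then $a'=a(\lambda+\lambda')$. Such $k$ are dense, so
$$|Da(z)k|\le2|a(z)|\,\|k\|_z\qquad\text{for all }k.$$
Gronwall's inequality along segments starting at $e$ gives $a\equiv0$. Thus $\pi\psi$ is affine.

If $V$ has a factor of rank one, let $\psi$ be $-1/(1+t)$ in that coordinate and zero in the others. This function is monotone, Lipschitz and nonaffine. In that coordinate the left side of (4) is $w(w-z)^2/\big((1+w)(1+z)^2\big)$, so (4) holds with $\theta=1$. $\square$

In particular, no power map with $m>1$ satisfies (4) on a non-polyhedral cone. The rest of the paper does not use (4).

## 3 Iterates and Newton directions

We begin with identities from [18].

**Lemma 3.1** (Lemmas 2.2, 3.4 and 3.5 of [18]).

(i) *The function $\psi_{\rm H}$ is monotone and $\langle x_{\rm H},\psi_{\rm H}(x_{\rm H})\rangle=0$. For $h=(h_x,h_\tau)$ and $v=h_x-h_\tau z$,*
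$$D\psi_{\rm H}(x_{\rm H})h=\big(D\psi(z)v+h_\tau\psi(z),\ -\langle\psi(z),h_x\rangle-\langle z,D\psi(z)v\rangle\big),$$
*and $\langle h,D\psi_{\rm H}(x_{\rm H})h\rangle=\langle v,D\psi(z)v\rangle$.*

(ii) *A solution of (1) satisfies $\langle\Delta x_{\rm H},\Delta y_{\rm H}\rangle=\langle\Delta x_{\rm H},D\psi_{\rm H}(x_{\rm H})\Delta x_{\rm H}\rangle$. Along (2), both $\mu$ and $s_{\rm H}$ are multiplied by $1-\alpha\eta$.*

Call a pair *admissible* if it lies in $\mathcal N_{-\infty}(\beta)$ and satisfies $\mu\le1$ and $s_{\rm H}=\mu s_{\rm H}^0$. By (ii), all iterates are admissible. The eigenvalues $w_i$ of $Q_{x_{\rm H}^{1/2}}y_{\rm H}$ then lie in $[(1-\beta)\mu,n\mu]$, so
$$(1-\beta)\mu\,x_{\rm H}^{-1}\preceq y_{\rm H}\preceq n\mu\,x_{\rm H}^{-1}. \tag{6}$$

**Lemma 3.2.** *Every admissible pair satisfies*
$$\langle x_{\rm H},s_{\rm H}^0\rangle=n,\qquad\langle\Delta x_{\rm H},s_{\rm H}^0\rangle=0,\qquad\operatorname{tr}x_{\rm H}\le2n.$$
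*If the SCP is solvable, then $\tau$ is bounded away from zero, and hence $z$ is bounded, over all admissible pairs.*

*Proof.* The first identity follows from $\langle x_{\rm H},s_{\rm H}\rangle=n\mu$. It persists along (2) for small $\alpha$, which gives the second. Monotonicity gives
$$0\le\langle x_{\rm H}-e_{\rm H},\ y_{\rm H}-e_{\rm H}+(1-\mu)s^0_{\rm H}\rangle=n\mu+n-\operatorname{tr}x_{\rm H}-\operatorname{tr}y_{\rm H}.$$

Let $(z^*,y^*)$ solve the SCP and put $x^*_{\rm H}=(z^*,1)$, so that $\psi_{\rm H}(x_{\rm H}^*)=(y^*,0)$. By continuity, monotonicity applies to $x_{\rm H}$ and $x_{\rm H}^*$. It yields
$$\langle x,y^*\rangle+\langle z^*,y\rangle+\kappa\le\mu\langle x_{\rm H}^*,s_{\rm H}^0\rangle.$$
Since $\tau\kappa\ge(1-\beta)\mu$, we get $\tau\ge(1-\beta)/\langle x_{\rm H}^*,s_{\rm H}^0\rangle$. $\square$

The next lemma restates estimates of [15] in the form we need. Let $B=2/(1-\beta)$ for the short-step algorithm and $B=n/(1-\beta)$ in all other cases. Let $\varkappa$ be the square root of the condition number of $L(\tilde x)^{-1}L(\tilde y)$.

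**Lemma 3.3.** *At an admissible pair, the first equation of (1) is equivalent to*
$$\Delta y_{\rm H}+G\Delta x_{\rm H}=\gamma\mu x_{\rm H}^{-1}-y_{\rm H}. \tag{7}$$
*Here $G=Q_pL(\tilde x)^{-1}L(\tilde y)Q_p$ is self-adjoint and*
$$(1-\beta)\mu\|h\|_{x_{\rm H}}^2\le\langle h,Gh\rangle\le n\mu\|h\|_{x_{\rm H}}^2. \tag{8}$$
*The system (1) has a unique solution, and*
$$\|\Delta x_{\rm H}\|_{x_{\rm H}}^2\le\frac B{1-\beta},\qquad \|\Delta y_{\rm H}\|^*_{x_{\rm H}}\le\sqrt{nB}\,\mu,\qquad 0\le\langle\Delta x_{\rm H},\Delta y_{\rm H}\rangle\le\frac{B\mu}2,$$
$$\|Q_p\Delta x_{\rm H}\|_{\rm F}\,\|Q_p^{-1}\Delta y_{\rm H}\|_{\rm F}\le\frac{\varkappa B\mu}2.$$

*Proof.* Applying $Q_pL(\tilde x)^{-1}$ to the first equation gives (7). In a common Jordan frame of $\tilde x$ and $\tilde y$ we have $w_i=\tilde x_i\tilde y_i$, because scaling preserves the eigenvalues $w_i$ [15, Proposition 21]. The operator $L(\tilde x)^{-1}L(\tilde y)$ multiplies the $(i,j)$ Peirce space by
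$$\frac{\tilde y_i+\tilde y_j}{\tilde x_i+\tilde x_j}=\frac{w_i\tilde x_j+w_j\tilde x_i}{\tilde x_i+\tilde x_j}\cdot\frac1{\tilde x_i\tilde x_j}.$$
Since $\|Q_ph\|_{\tilde x}=\|h\|_{x_{\rm H}}$, this proves (8). Hence $G+D\psi_{\rm H}(x_{\rm H})$ is invertible, and (1) is uniquely solvable.

Taking the squared $G^{-1}$-norm in (7) gives
$$\langle\Delta x_{\rm H},G\Delta x_{\rm H}\rangle+\langle\Delta y_{\rm H},G^{-1}\Delta y_{\rm H}\rangle+2\langle\Delta x_{\rm H},\Delta y_{\rm H}\rangle=\sum_i\frac{(\gamma\mu-w_i)^2}{w_i}.$$
The sum is at most $n\mu\big(1-2\gamma+\gamma^2/(1-\beta)\big)\le n\mu/(1-\beta)$. For the short-step algorithm it is at most $(\beta^2+\eta^2n)\mu/(1-\beta)$. In both cases it is at most $B\mu$.

The three terms on the left are nonnegative, so (8) gives the first three estimates. The product in the fourth is at most $\varkappa$ times the geometric mean of the first two terms. $\square$

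For the NT method, $\varkappa=1$. For the $xy$ and $yx$ methods, $\varkappa^2=\max w_i/\min w_i$. This is at most $2/(1-\beta)$ on $\mathcal N_2(\beta)$ and at most $n/(1-\beta)$ on $\mathcal N_{-\infty}(\beta)$.

## 4 Upper bounds on the curvature of $\psi_{\rm H}$

From now on $\psi$ is $C^2$ on $\operatorname{int}K$. We replace (4) by a bound that involves no scaling and may depend on $\mu$. An admissible pair has *curvature bound* $\Gamma\ge1$ if
$$\|D^2\psi_{\rm H}(x'_{\rm H})[h,h]\|^*_{x'_{\rm H}}\le\Gamma\big(\langle h,D\psi_{\rm H}(x'_{\rm H})h\rangle+\mu\|h\|^2_{x'_{\rm H}}\big) \tag{9}$$
for all $h\in V_{\rm H}$ and all $x'_{\rm H}$ with $\|x'_{\rm H}-x_{\rm H}\|_{x_{\rm H}}\le1/2$.

**Lemma 4.1.** *With $h$ and $v$ as in Lemma 3.1, we have $\|v\|_z\le\tau\sqrt n\,\|h\|_{x_{\rm H}}$ and*
$$\|D^2\psi_{\rm H}(x_{\rm H})[h,h]\|^*_{x_{\rm H}}\le\|D^2\psi(z)[v,v]\|^*_z+|\langle z,D^2\psi(z)[v,v]\rangle|+2\langle v,D\psi(z)v\rangle.$$

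*Proof.* The first claim follows from $\|v\|_z\le\tau(\|h_x\|_x+\sqrt r\,|h_\tau|/\tau)$. In the direction $h$, the derivatives of $z$ and $v$ are $v/\tau$ and $-h_\tau v/\tau$. Differentiating the formula in Lemma 3.1(i) therefore gives
$$D^2\psi_{\rm H}(x_{\rm H})[h,h]=\frac1\tau\Big(D^2\psi(z)[v,v],\ -\langle z,D^2\psi(z)[v,v]\rangle-2\langle v,D\psi(z)v\rangle\Big).$$
Now use $Q_{x^{1/2}}=\tau Q_{z^{1/2}}$. $\square$

**Lemma 4.2.** *Let $f(z)=z^m$ with $m\ge1$, and let $z\in\operatorname{int}K$ and $v\in V$.*

(i) $\langle z,D^2f(z)[v,v]\rangle=(m-1)\langle v,Df(z)v\rangle\ge0$.

(ii) *If $m\le2$, then $\|D^2f(z)[v,v]\|_z^*\le2\langle v,Df(z)v\rangle$.*

(iii) *If $m>2$ and $\sigma>0$, then*
$$\|D^2f(z)[v,v]\|_z^*\le m^2\Big(\frac{\|z\|_2^{m+1}}{\sigma}\Big)^{\nu}\big(\langle v,Df(z)v\rangle+\sigma\|v\|_z^2\big).$$

*Proof.* Write $z=\sum\lambda_ic_i$. The first two derivatives of the resolvent $a=(\zeta e-z)^{-1}$ in the direction $v$ are $Q_av$ and $2Q_aQ_va$. Cauchy's formula for $\zeta^m$ in the right half-plane gives
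$$Df(z)v=\sum_{i,j}f[\lambda_i,\lambda_j]\,Q_{c_i,c_j}v,\qquad D^2f(z)[v,v]=2\sum_{i,j,l}f[\lambda_i,\lambda_j,\lambda_l]\,Q_{c_i,c_l}Q_vc_j, \tag{10}$$
where the brackets denote divided differences of $t^m$. Put
$$q_{ij}(v)=\langle v,Q_{c_i,c_j}v\rangle=\langle c_i,Q_vc_j\rangle.$$
This equals $\|v^{ii}\|_{\rm F}^2$ for $i=j$ and $\frac12\|v^{ij}\|_{\rm F}^2$ otherwise. For $\sigma\ge0$, let $a_{ij}=f[\lambda_i,\lambda_j]+\sigma/(\lambda_i\lambda_j)$. Then
$$\langle v,Df(z)v\rangle+\sigma\|v\|_z^2=\sum_{i,j}a_{ij}q_{ij}(v)\ge0.$$

(i) The map $f$ is the gradient of $\operatorname{tr}z^{m+1}/(m+1)$, and $Df$ is homogeneous of degree $m-1$. The identity follows from the symmetry of third derivatives and Euler's formula.

(ii), (iii) Suppose that for some $A$ and all $i,j,l$,
$$\lambda_i\lambda_l\,f[\lambda_i,\lambda_j,\lambda_l]^2\le A^2a_{ij}a_{jl}. \tag{11}$$
The element $Q_vc_j$ lies in $K$, and its diagonal entries are $q_{ij}(v)$. Its projection onto each copy of $\mathcal S^2$ is positive semidefinite, so $q_{il}(Q_vc_j)\le q_{ij}(v)q_{jl}(v)$. The operator $Q_{z^{1/2}}$ multiplies $V_{il}$ by $\sqrt{\lambda_i\lambda_l}$. The triangle inequality over $j$ in (10) now gives
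$$\|D^2f(z)[v,v]\|_z^*\le2\sum_j\Big(\sum_{i,l}\lambda_i\lambda_l\,f[\lambda_i,\lambda_j,\lambda_l]^2\,q_{il}(Q_vc_j)\Big)^{1/2}\le2A\sum_{i,j}a_{ij}q_{ij}(v).$$

It remains to find $A$. By symmetry assume $\lambda_i\le\lambda_l$. Put $t=\max(\lambda_i,\lambda_j)$ and $\Lambda=\max(\lambda_j,\lambda_l)$, so that $t\le\Lambda$. Convexity of the scalar power gives
$$a_{jl}\ge\Lambda^{m-1},\qquad a_{ij}\ge t^{m-1}+\sigma/t^2.$$
Moreover $0\le f[\lambda_i,\lambda_j,\lambda_l]\le C_m\Lambda^{m-2}$. For $m>2$ this holds with $C_m=m^2/2$, by the mean value theorem. For $m\le2$ it holds with $C_m=1$, because $f''$ is nonincreasing and so the divided difference is at most $\int_0^1(1-\zeta)f''(\zeta\Lambda)\,d\zeta\le\Lambda^{m-2}$. Consequently
$$\frac{\lambda_i\lambda_l\,f[\lambda_i,\lambda_j,\lambda_l]^2}{a_{ij}a_{jl}}\le C_m^2\,\frac{\Lambda^{m-2}\,t^3}{t^{m+1}+\sigma}.$$
If $m\le2$ and $\sigma=0$, the right side is $(t/\Lambda)^{2-m}\le1$. If $m>2$, then $t^{m+1}+\sigma\ge t^3\sigma^{2\nu}$, and the right side is at most $C_m^2(\Lambda^{m+1}/\sigma)^{2\nu}$. $\square$

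**Theorem 4.3.** *Every admissible pair has the following curvature bound, where $C$ depends only on the instance and on $\beta$.*

(i) *For a power map, $\Gamma=5$ if $m\le2$, and $\Gamma=2m$ if $K$ is polyhedral.*

(ii) *For a power map with $m>2$, $\Gamma=C\mu^{-\nu}$.*

(iii) *Let $\psi(x)=Mx+\nabla g(x)$, where $M$ is monotone and $g$ is convex on $K$ and $C^4$ on a neighborhood of $K$. If the SCP is solvable, then $\Gamma=C\mu^{-1/2}$.*

*Proof.* For a power map, $D^2\psi=D^2f$ and $\langle v,Df(z)v\rangle\le\langle v,D\psi(z)v\rangle$. On the orthant, direct differentiation gives $\|D^2f(z)[v,v]\|_z^*\le(m-1)\langle v,Df(z)v\rangle$. Thus (i) follows from Lemmas 4.1 and 4.2.

A power map is coercive on $K$, since $\langle z,\psi(z)\rangle\ge\operatorname{tr}z^{m+1}+\langle q,z\rangle$. Its SCP is therefore solvable [7, Section 2.2]. The points in (9) satisfy $\frac12x_{\rm H}\preceq x'_{\rm H}\preceq\frac32x_{\rm H}$. In cases (ii) and (iii), Lemma 3.2 thus bounds their values of $\tau$ and $z$ uniformly. Statement (ii) follows from Lemmas 4.1 and 4.2 with $\sigma=\mu$.

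For (iii), let $\|k\|_z\le1$. The function $t\mapsto D^2g(z+tk)[v,v]$ is nonnegative on $[-1,1]$, and its second derivative is at most $C\|v\|_z^2$. Taylor's formula at $t=\pm\sqrt\mu$ gives the Glaeser-type inequality
$$|D^3g(z)[v,v,k]|\le\mu^{-1/2}\big(D^2g(z)[v,v]+C\mu\|v\|_z^2\big).$$
The supremum of the left side over $k$ is $\|D^2\psi(z)[v,v]\|_z^*$. Since $\|z\|_z=\sqrt r$, Lemma 4.1 completes the proof. $\square$

## 5 Step sizes and upper complexity bounds

In the next lemma and its proof we omit the subscript H.

**Lemma 5.1.** *Let an iterate of a homogeneous algorithm have curvature bound $\Gamma$. Then (2) stays in the neighborhood of that algorithm for*
$$0\le\alpha\le\bar\alpha:=\frac{\beta(1-\beta)}{112\,(\varkappa+\Gamma)B}.$$

*Proof.* Put $\ell=\|\Delta x\|_x$. Lemma 3.3 gives $\ell^2\le B/(1-\beta)\le B^2$, so $\Gamma\ell\alpha\le1/2$. Hence (9) applies at $x(t)$ for $0\le t\le\alpha$. The local norms at $x(t)$ are within a factor $2$ of those at $x$.

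Let $E(t)=\langle\Delta x,D\psi(x(t))\Delta x\rangle+4\mu\ell^2$. By (9),
$$\|D^2\psi(x(t))[\Delta x,\Delta x]\|^*_{x(t)}\le\Gamma E(t),\qquad E'(t)\le2\Gamma\ell\,E(t).$$
Thus $E(t)\le3E(0)\le14B\mu/(1-\beta)$. By (1) and (2), $y(\alpha)=y+\alpha\Delta y+d(\alpha)$, where
$$d(\alpha)=\int_0^\alpha(\alpha-t)\,D^2\psi(x(t))[\Delta x,\Delta x]\,dt,\qquad \|d(\alpha)\|^*_{x(\alpha)}\le\frac{28\,\alpha^2\Gamma B\mu}{1-\beta}. \tag{12}$$

Put $\hat x=Q_px(\alpha)$ and $\hat y=Q_p^{-1}(y+\alpha\Delta y)$. The elements $Q_{x(\alpha)^{1/2}}(y+\alpha\Delta y)$ and $Q_{\hat x^{1/2}}\hat y$ have the same eigenvalues. For interior $\hat y$ this is [15, Proposition 21]. The general case follows by adding a multiple of $\hat x^{-1}$ to $\hat y$. By (1),
$$\hat x\circ\hat y-\mu(\alpha)e=(1-\alpha)(\tilde x\circ\tilde y-\mu e)+\alpha^2\,Q_p\Delta x\circ Q_p^{-1}\Delta y. \tag{13}$$

The operator
$$Q_{\hat x^{1/2}}L(\hat x)^{-1}=2\int_0^\infty Q_{\hat x^{1/2}\circ\exp(-t\hat x)}\,dt$$
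maps $\hat x\circ\hat y$ to $Q_{\hat x^{1/2}}\hat y$. It fixes $e$ and maps the cone into itself. It is self-adjoint, with eigenvalues $2\sqrt{\hat x_i\hat x_j}/(\hat x_i+\hat x_j)\le1$. It therefore increases none of the three functions $\Phi$.

Each $\Phi$ is sublinear and bounded by $\|\cdot\|_{\rm F}$. Combining (12), (13) and Lemma 3.3 gives
$$\Phi\big(Q_{x(\alpha)^{1/2}}y(\alpha)-\mu(\alpha)e\big)\le(1-\alpha)\beta\mu+\frac{28\,\alpha^2(\varkappa+\Gamma)B\mu}{1-\beta}.$$
Since $\gamma\ge1/4$, the right side is at most $(1-\alpha)\beta\mu+\alpha\beta\gamma\mu=\beta\mu(\alpha)$. As $\beta<1$, this also shows that $y(\alpha)$ is interior. $\square$

**Theorem 5.2.**

(i) *For a power map with $1\le m\le2$ on any symmetric cone, the homogeneous algorithms stop within the following numbers of iterations. The constants depend only on $\beta$.*

| | NT method | $xy$ or $yx$ method |
|---|---|---|
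| Short-step | $O(\sqrt r\log\epsilon^{-1})$ | $O(\sqrt r\log\epsilon^{-1})$ |
| Semi-long-step | $O(r\log\epsilon^{-1})$ | $O(r\log\epsilon^{-1})$ |
| Long-step | $O(r\log\epsilon^{-1})$ | $O(r^{1.5}\log\epsilon^{-1})$ |

*If $K$ is polyhedral, these bounds multiplied by $m$ hold for every $m\ge1$.*

(ii) *For a power map with $m>2$, they stop within $O(\epsilon^{-\nu})$ iterations.*

(iii) *Under the hypotheses of Theorem 4.3(iii), they stop within $O(\epsilon^{-1/2})$ iterations.*

*In (ii) and (iii) the constants depend on the instance and on $\beta$.*

*Proof.* An iteration multiplies $\mu$ by at most $1-\eta\bar\alpha$. The ratio $B/\eta$ is $O(\sqrt r)$ for the short-step algorithm and $O(r)$ otherwise. Theorem 4.3(i) and the bounds on $\varkappa$ give (i).

If $\Gamma=C\mu^{-a}$ with $a>0$, then the next value of $\mu$ is at most $\mu(1-\delta\mu^a)$ for a constant $\delta>0$. Thus $\mu^{-a}$ increases by at least $a\delta$ in each iteration. This proves (ii) and (iii). $\square$

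Polynomiality over the orthant goes back to [3]. We include that case for comparison.

## 6 A slow instance

Let $m>2$ and $r\ge3$, and let $K$ be non-polyhedral. Choose a Jordan frame with $V_{12}\neq0$, and choose $c_{12}\in V_{12}$ with $c_{12}^2=c_1+c_2$. For $z\in V$, put $z_{ii}=\langle c_i,z\rangle$ and $z_{12}=\frac12\langle c_{12},z\rangle$. Define
$$g(z)=\frac{\operatorname{tr}z^{m+1}}{m+1}-z_{11}+(z_{12}-z_{33})^2,\qquad \psi(z)=\nabla g(z)=z^m-c_1+(z_{12}-z_{33})(c_{12}-2c_3). \tag{14}$$
This is a power map. Since $\psi(c_1)=0$, the point $c_1$ minimizes $g$ over $K$.

The subalgebra $V'=\operatorname{span}\{c_1,\dots,c_r,c_{12}\}$ is isomorphic to $\mathcal S^2\times\mathbb R^{r-2}$, and $\psi$ maps $V'\cap K$ into $V'$. If the current pair and the scaling lie in $V'_{\rm H}=V'\times\mathbb R$, then so does the unique solution of (1). The NT, $xy$ and $yx$ scalings lie in the subalgebra generated by the current pair, so these methods never leave $V'_{\rm H}$.

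We therefore assume $V=V'$ in this section. We write $Z$ for the $2\times2$ block of $z$, which has entries $z_{11},z_{12},z_{22}$. The initial residual is $s_{\rm H}^0=(c_1+c_{12}-2c_3,\ r+2)$, so Lemma 3.2 gives
$$\tau\,(z_{11}+2z_{12}-2z_{33}+r+2)=r+1. \tag{15}$$

Put $\tau_*=(r+1)/(r+3)$ and
$$\sigma=\frac\mu{\tau_*^2},\qquad\rho=\sigma^{1/(m+1)},\qquad\omega=\frac\sigma{\sqrt\rho},\qquad P=\frac{z_{33}^2}\sigma,\qquad R=\frac{z_{22}^{m+1}}\sigma.$$
The symbols $O$ and $o$ refer to $\mu\to0$. They are uniform over admissible pairs, scalings, $\gamma\in[0,1]$ and $\alpha\in(0,1]$. We will use
$$\sigma=o(\omega),\qquad\omega=\sigma^\nu\cdot\rho\sqrt\sigma=o(\rho\sqrt\sigma),\qquad\sqrt\sigma=o(\rho). \tag{16}$$

The obstruction lies in the off-diagonal entry
$$\varphi(z):=\psi(z)_{12}=z_{12}\big(F(Z)+1\big)-z_{33},\qquad F(Z)=\frac{\lambda_1^m-\lambda_2^m}{\lambda_1-\lambda_2},$$
where $\lambda_1,\lambda_2$ are the eigenvalues of $Z$. Near $\operatorname{diag}(1,0)$ the eigenvalues are analytic. Replacing $\lambda_2^m$ by $|\lambda_2|^m$ extends $F$ to a $C^2$ function near that point, where $F=1$ and $\partial F/\partial z_{22}=1$. We will show that the neighborhood confines $\varphi$ to size $\omega$, while its second-order variation along a Newton direction has the larger size $\rho\sqrt\sigma$.

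**Lemma 6.1.** *At admissible pairs the following hold.*

(i) *$\tau=\tau_*+o(1)$, and $P$ and $R$ lie in $[1-\beta-o(1),\ n+o(1)]$.*

(ii) *$Z\to\operatorname{diag}(1,0)$, $(Z^{-1})_{11}=1+o(1)$ and $z_{22}(Z^{-1})_{22}=1+o(1)$.*

(iii) *$\varphi(z)=O(\omega)$ and $z_{12}=\frac12z_{33}+o(\sqrt\sigma)$.*

(iv) *$y_{22}/\tau=z_{22}^m+o(\rho^m)$ and $y_{33}/\tau=z_{33}+o(\sqrt\sigma)$.*

*Proof.* By Lemma 3.2, the quantities $z$, $\tau$ and $1/\tau$ are bounded. Hence $y/\tau=\psi(z)+O(\sigma)$, and
$$\langle z-c_1,\psi(z)\rangle\le\langle z,y\rangle/\tau+O(\sigma)=O(\sigma).$$
Label the eigenvalues of $Z$ so that the eigenvector $(\cos t,\sin t)$ of $\lambda_1$ has $|t|\le\pi/4$. Then $\langle z-c_1,\psi(z)\rangle$ equals
$$\begin{aligned}&\cos^2t\,\big[(\lambda_1-1)(\lambda_1^m-1)+\lambda_2^{m+1}\big]+\sin^2t\,\big[(\lambda_2-1)(\lambda_2^m-1)+\lambda_1^{m+1}\big]\\&\qquad+\sum_{i\ge3}z_{ii}^{m+1}+2(z_{12}-z_{33})^2.\end{aligned}$$
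All terms are nonnegative, and $(\lambda-1)(\lambda^m-1)\ge(\lambda-1)^2$. Therefore
$$\lambda_1=1+O(\sqrt\sigma),\qquad\lambda_2=O(\rho),\qquad t=O(\sqrt\sigma),\qquad z_{12}-z_{33}=O(\sqrt\sigma). \tag{17}$$
It follows that $z_{11}-1$, $z_{12}$ and $z_{33}$ are $O(\sqrt\sigma)$, and that
$$z_{22}=\lambda_2+O(\sigma),\qquad y_{22}/\tau=\lambda_2^m+O(\sigma).$$
By (15), $\tau=\tau_*+o(1)$, so $\mu/\tau^2=(1+o(1))\sigma$.

We have $(Z^{-1})_{22}=z_{11}/(\lambda_1\lambda_2)=(1+o(1))/\lambda_2$. The $(2,2)$ entry of (6) then gives
$$1-\beta-o(1)\le\lambda_2^{m+1}/\sigma\le n+o(1).$$
Thus $z_{22}=(1+o(1))\lambda_2$. This proves the claims on $R$ and $y_{22}$. It also proves (ii), since $(Z^{-1})_{11}=z_{22}/(\lambda_1\lambda_2)$.

By (6) and (ii), $y_{11}=O(\sigma)$ and $y_{22}=O(\sigma/\rho)$. Positive semidefiniteness gives $y_{12}=O(\omega)$, and so $\varphi(z)=O(\omega)$. Since $F=1+o(1)$, (iii) follows. Finally,
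$$y_{33}/\tau=z_{33}^m+2(z_{33}-z_{12})+O(\sigma)=z_{33}+o(\sqrt\sigma),$$
and the $(3,3)$ entry of (6) gives the claim on $P$. $\square$

Put $u=(\Delta x-z\Delta\tau)/\tau$. A step of size $\alpha$ moves $z$ to
$$z^+=z+\alpha'u,\qquad\alpha'=\frac\alpha{1+\alpha\Delta\tau/\tau}. \tag{18}$$

**Lemma 6.2.** *At admissible pairs, $u_{11}$, $u_{12}$, $u_{33}$ and $\Delta\tau$ are $O(\sqrt\sigma)$, and $u_{22}=O(\rho)$. Moreover,*
$$D\varphi(z)u=O(\omega),\qquad u_{12}=\tfrac12u_{33}+o(\sqrt\sigma), \tag{19}$$
$$\frac{u_{33}}{z_{33}}=\frac{\gamma-P}{2P}+o(1),\qquad\frac{u_{22}}{z_{22}}=\frac{\gamma-R}{mR+b}+o(1), \tag{20}$$
*where $b\ge0$ depends on the pair and the scaling, and $b=O(1)$.*

*Proof.* Lemmas 3.1 and 3.3 give
$$\|u\|_z=O(1),\qquad\langle u,D\psi(z)u\rangle=O(\sigma),\qquad\|\Delta y\|_x^*=O(\sigma).$$
The first estimate implies $\pm u\preceq O(1)z$, so $u_{22}=O(\rho)$ and $u_{33}=O(\sqrt\sigma)$.

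Let $U$ be the $2\times2$ block of $u$, written in the eigenbasis of $Z$. Then $U_{22}=O(\rho)$. By (10) and the second estimate,
$$m\lambda_1^{m-1}U_{11}^2+2F\,U_{12}^2=O(\sigma).$$
Thus $U_{11}$ and $U_{12}$ are $O(\sqrt\sigma)$. Rotating back through the angle $t=O(\sqrt\sigma)$ gives $u_{11},u_{12}=O(\sqrt\sigma)$ and $u_{22}=U_{22}+O(\sigma)$. The same rotation gives
$$(D\psi(z)u)_{22}=m\lambda_2^{m-1}U_{22}+O(\sigma)=mz_{22}^{m-1}u_{22}+o(\rho^m).$$
The identity $\langle\Delta x_{\rm H},s_{\rm H}^0\rangle=0$ reads $\tau(u_{11}+2u_{12}-2u_{33})+n\Delta\tau/\tau=0$. Hence $\Delta\tau=O(\sqrt\sigma)$.

The second equation of (1) gives
$$\Delta y/\tau=D\psi(z)u+(\Delta\tau/\tau)\psi(z)+O(\sigma). \tag{21}$$
For some constant $C$, both $C\sigma x^{-1}+\Delta y$ and $C\sigma x^{-1}-\Delta y$ lie in $K$. Their first two diagonal entries are $O(\sigma)$ and $O(\sigma/\rho)$, so their off-diagonal entries are $O(\omega)$. Hence $\Delta y_{12}=O(\omega)$, and (21) gives $D\varphi(z)u=O(\omega)$. On the other hand,
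$$D\varphi(z)u=(F+1)u_{12}+z_{12}\,DF[u]-u_{33}=2u_{12}-u_{33}+o(\sqrt\sigma).$$
This proves (19). Equation (21) now yields
$$\Delta y_{33}/\tau=u_{33}+o(\sqrt\sigma),\qquad\Delta y_{22}/\tau=mz_{22}^{m-1}u_{22}+o(\rho^m).$$

The $(3,3)$ entry of (7) is $x_{33}\Delta y_{33}+y_{33}\Delta x_{33}=\gamma\mu-x_{33}y_{33}$. Dividing by $\tau^2\sigma$ gives $2z_{33}u_{33}/\sigma=\gamma-P+o(1)$. This is the first relation in (20).

For the second, write the $\mathcal S^2$ block of $\Delta x$ as $\tau u_{22}c_2+k$, where $k=\tau u_{11}c_1+\tau u_{12}c_{12}+\Delta\tau\,Z$. By Lemma 6.1(ii),
$$\|c_1\|_x=O(1),\qquad\|c_{12}\|_x=O(\rho^{-1/2}),\qquad\|c_2\|_x=O(\rho^{-1}).$$
Thus $\|k\|_x=o(1)$, and (8) gives $\langle c_2,Gk\rangle=o(\sigma/\rho)$. Put $b=z_{22}^2\langle c_2,Gc_2\rangle/\sigma$, which is nonnegative and bounded by (8). The operator $G$ preserves the simple factors. Multiplying the $(2,2)$ entry of (7) by $z_{22}/(\tau\sigma)$ therefore gives
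$$(mR+b)\,\frac{u_{22}}{z_{22}}=\gamma-R+o(1).\qquad\square$$

**Lemma 6.3.** *For a step of size $\alpha$ between admissible pairs, $\alpha'=(1+o(1))\alpha$ and*
$$\varphi(z^+)-\varphi(z)=\alpha^2\big(u_{12}u_{22}+o(\rho\sqrt\sigma)\big)+O(\alpha\omega). \tag{22}$$
*The left side is $O(\omega)$.*

*Proof.* The first claim follows from $\Delta\tau=O(\sqrt\sigma)$. On the segment from $z$ to $z^+$, the $2\times2$ block tends to $\operatorname{diag}(1,0)$ and its off-diagonal entry is $O(\sqrt\sigma)$. On this segment $DF[u]=u_{22}+o(\rho)$ and $D^2F[u,u]=O(\rho^2)$. Hence
$$D^2\varphi[u,u]=2u_{12}\,DF[u]+z_{12}\,D^2F[u,u]=2u_{12}u_{22}+o(\rho\sqrt\sigma).$$
Taylor's formula, (18) and (19) give (22). The last claim follows from Lemma 6.1(iii), since $\omega$ does not increase during a step. $\square$

## 7 Lower complexity bounds

A *run* is an infinite sequence of iterates generated from $(e_{\rm H},e_{\rm H})$ by (1) and (2), with scalings in $V'_{\rm H}$ and step sizes $\alpha_k\in(0,1]$, all of whose members lie in $\mathcal N_{-\infty}(\beta)$. Each homogeneous algorithm generates a run. If $V=\mathcal S^2\times\mathbb R^{r-2}$, every scaling of the commutative class is allowed. Let $N(\epsilon)$ be the first index $k$ with $\mu_k\le\epsilon$, or $\infty$ if there is none.

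**Theorem 7.1.** *Let $K$ be non-polyhedral of rank $r\ge3$, let $m>2$, and fix $\gamma\in(0,1)$. There is $\delta>0$ such that every run on (14) with this $\gamma$ satisfies*
$$N(\epsilon)\ge\delta\,\epsilon^{-(m-2)/(2m+2)}$$
*for all sufficiently small $\epsilon$.*

*Proof.* We may assume $\mu_k\to0$. Since $\mu_{k+1}=(1-\alpha_k\eta)\mu_k\ge\gamma\mu_k$, this implies $\sum\alpha_k=\infty$. Below, $\delta$ and $C$ denote positive constants depending only on $m,r,\beta,\gamma$, and a superscript $+$ marks the next iterate. We first show that $u_{12}$ and $u_{22}$ are eventually negative and of full order, so that the quadratic terms in (22) cannot cancel.

*Step 1: the sign of $u_{12}$.* We have $(z_{33}^+)^2\ge z_{33}^2(1+2\alpha'u_{33}/z_{33})$. By (20),
$$(1-\alpha\eta)P^+\ge(1-\alpha)P+\alpha\gamma+o(\alpha).$$
Put $\zeta=\alpha\gamma/(1-\alpha\eta)$, which lies in $[\alpha\gamma,1]$. The inequality becomes
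$$P^+\ge(1-\zeta)P+\zeta(1-o(1)).$$
As $\sum\zeta_k=\infty$, we obtain $\liminf P\ge1>\gamma$. By (19) and (20), eventually
$$u_{12}\le-\delta\sqrt\sigma. \tag{23}$$

*Step 2: the sign of $u_{22}$.* Lemma 6.3, (16) and (23) give $\alpha^2|u_{22}|=o(\rho)$. Since $u_{22}=O(\rho)$, we get $(\alpha u_{22})^2=o(\rho^2)$. Hence $z_{22}^+/z_{22}\to1$, and
$$R^+\ge(1-o(1))R. \tag{24}$$

Put $R_0=\gamma(1+\eta/4)$. If $R\le R_0$, then (20) gives $u_{22}/z_{22}\ge-\eta/(4m)-o(1)$. Since $(m+1)/(4m)<1/2$, Bernoulli's inequality shows that eventually
$$R\le R_0\quad\Longrightarrow\quad R^+\ge R\,\frac{1-\alpha\eta/2}{1-\alpha\eta}\ge R\,(1+\alpha\eta/2). \tag{25}$$
Because $\sum\alpha_k=\infty$, we have $R>R_0$ infinitely often. By (24), a step from such an iterate ends above $R_0-o(1)$. By (25), $R$ does not decrease while it is at most $R_0$. Thus $\liminf R\ge R_0>\gamma$, and by (20), eventually
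$$u_{22}\le-\delta\rho. \tag{26}$$

*Step 3: summation.* By (22), (23) and (26), all sufficiently late steps satisfy
$$\varphi(z^+)-\varphi(z)\ge\delta\alpha^2\rho\sqrt\sigma-C\alpha\omega. \tag{27}$$
Let $k_1=N(2\epsilon/\gamma)$ and $k_2=N(\epsilon)$. Then $k_1\to\infty$ as $\epsilon\to0$. For small $\epsilon$ we have $\mu_{k_1}\in(2\epsilon,2\epsilon/\gamma]$ and $\mu_{k_2}\in(\gamma\epsilon,\epsilon]$. With products and sums taken over $k_1\le k<k_2$, it follows that $\prod(1-\alpha_k\eta)\in[\gamma^2/2,1/2]$. Hence
$$\tfrac12\le\eta\sum\alpha_k\le\log(2/\gamma^2).$$

Throughout this range, $\sigma$ is within constant factors of $\epsilon$. Sum (27) over the range. The left side telescopes to $O(\omega)$, so (16) gives $\sum\alpha_k^2\le C\epsilon^\nu$. By the Cauchy–Schwarz inequality,
$$N(\epsilon)\ge k_2-k_1\ge\frac{(\sum\alpha_k)^2}{\sum\alpha_k^2}\ge\delta\epsilon^{-\nu}.\qquad\square$$

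The slow convergence is also visible in the objective value. The function $g(z)-(z_{12}-z_{33})^2$ is minimized at $c_1$ too, so Lemma 6.1 gives $g(z)-g(c_1)\ge(z_{12}-z_{33})^2\ge\delta\mu$ for small $\mu$.

Pure centering steps can remove the error accumulated in (27), but they do not restore polynomiality. The next theorem includes the predictor-corrector pattern of [10], in which $\gamma_k\in\{0,1\}$.

**Theorem 7.2.** *Let $K$ and $m$ be as in Theorem 7.1, and let $0\le\bar\gamma<1-\beta$. Consider a run on (14) in which each step is either a predictor, with $\gamma_k\le\bar\gamma$, or a corrector, with $\gamma_k=1$. Then it needs $\Omega(\epsilon^{-\nu/2})$ predictors to reach $\mu\le\epsilon$, as $\epsilon\to0$.*

*Proof.* Correctors leave $\mu$ unchanged. For small $\mu$, Lemma 6.1(i) shows that $P$ and $R$ exceed $\bar\gamma$ by a fixed margin. By (19) and (20), every predictor then satisfies (23) and (26). Lemma 6.3 gives $\alpha^2\rho\sqrt\sigma=O(\omega)$, that is, $\alpha=O(\mu^{\nu/2})$. Such a step increases $\mu^{-\nu/2}$ by $O(1)$. $\square$

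Combining the upper and lower bounds gives the following summary.

**Corollary 7.3.** *For a fixed cone, the worst-case dependence on $\epsilon$ of each homogeneous algorithm on power maps is as follows, with constants allowed to depend on the instance.*

| | $1\le m\le2$ | $m>2$ |
|---|---|---|
| $K$ polyhedral | $O(\log\epsilon^{-1})$ | $O(\log\epsilon^{-1})$ |
| $K$ non-polyhedral, $r\ge3$ | $O(\log\epsilon^{-1})$ | $\Theta\big(\epsilon^{-(m-2)/(2m+2)}\big)$ |

*On every non-polyhedral cone with $r\ge3$, the exponent $1/2$ in Theorem 5.2(iii) cannot be replaced by a smaller one, even when $M=0$ and $g$ is a convex polynomial.*

*Proof.* The table follows from Theorems 5.2 and 7.1. For odd integers $m\ge3$, the function $g$ in (14) is a convex polynomial on $V$, and $\nu(m)\to1/2$ as $m\to\infty$. $\square$

## 8 Concluding remarks

The threshold comes from an interaction that has no counterpart for powers on the orthant. The off-diagonal entry of $Z^m$ contains the product $z_{12}z_{22}$, and the search curve passes the linearization error of this product to $y_{12}$. Once $m>2$, the small eigenvalue decays so slowly that this error exceeds what the neighborhood permits.

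The lower bounds concern algorithms built from (1)–(3). They do not say that the problems are hard: in fixed dimension the ellipsoid method minimizes (14) in $O(\log\epsilon^{-1})$ steps.

Two cases are left open. For a single second-order cone, which has rank two, we have only the upper bound when $m>2$. We also do not know whether an unrestricted adaptive choice of $\gamma_k$ can avoid the slow convergence.
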